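\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\begin{center}
{\bf\LARGE A Log-Normal Threshold for Supremum Consistency\\[4pt] of Dirichlet Location--Scale Mixtures on the Line}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a Dirichlet process location--scale mixture of normals on the real line, with a prior free of the sample size, is consistent in the supremum metric. Suppose that location and scale are independent under the base measure, that the location has a bounded, positive and continuous density, and that the left tail of the density of the log-scale is continuous, monotone and not extremely thin. Then the posterior is consistent at every uniformly continuous density if and only if that tail is sub-Gaussian. No moment, positivity or Kullback--Leibler condition is placed on the true density. Log-normal and inverse gamma scales are therefore consistent, and so is the conjugate normal--inverse gamma model. With gamma, half-Cauchy or uniform scales, there is a continuous, compactly supported true density under which the supremum of a posterior draw tends to infinity along a subsequence.
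\end{abstract}

\textsl{Keywords:} Data tracking, gamma process, Mecke formula, normal mixtures, uniform consistency.

\section{Introduction}

A prior which charges every Kullback--Leibler neighborhood of the true density gives a weakly consistent posterior \citep{Schwartz}. Stronger forms of consistency can fail, because the posterior may favor densities with peaks at the observations \citep{BSW,WLP}. The supremum metric is especially exposed to this, since one narrow peak is enough to destroy convergence. We ask how much a prior must do to prevent such peaks in the model
\begin{equation}\label{model}
f(x)=\int\phi_\sigma(x-\mu)\,P(d\mu,d\sigma),\qquad P\sim \mathrm{DP}(\alpha H),\qquad x\in\R .
\end{equation}
Here $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $\alpha>0$, and $H$ is a probability measure on $\R\times(0,\infty)$. This is a standard model for Bayesian density estimation \citep{Lo,EW}. The data $X_1,X_2,\ldots$ are independent with density $f_0$ and law $P_0$, and $\Pi_n$ is the posterior given the first $n$ of them. Supremum consistency at $f_0$ means that, for all $\varepsilon>0$,
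\begin{equation}\label{cons}
\Pi_n\big(\|f-f_0\|_\infty>\varepsilon\big)\to0\quad\mbox{a.s.}\quad P_0^\infty .
\end{equation}

Most of the theory for normal mixtures concerns the $\mathbb L_1$ metric. For a scale common to all components, see \citet{GGR}, \citet{LPW} and the recent work of \citet{BW}, who remove the usual tail condition on the scale prior in a conditionally conjugate model. For (\ref{model}), see \citet{Tokdar} and \citet{CD}, whose sieve arguments ask that $H(\sigma<t)$ be exponentially small in a power of $1/t$. Contraction rates in the supremum metric have been obtained for other priors, under smoothness assumptions on $f_0$, by \citet{GN}, \citet{Castillo}, \citet{Scricciolo} and \citet{HRS}.

Our starting point is \citet{HW}, who develop an idea of \citet{CW}. They compare $f$ with a smoothed version $\bar f$, handle $\bar f$ by weak convergence, and ask the prior to keep $\|f-\bar f\|_\infty$ small. For normal mixtures this is done with a common scale, and with a prior which changes with $n$ so that small scales have probability exponentially small in $n$. Their aim is supremum consistency under conditions no stronger than those used for $\mathbb L_1$.

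We find the exact condition for a fixed prior in (\ref{model}), where every component has its own scale. Let $H$ be a product measure satisfying the regularity conditions of Assumption A below, with scale marginal $Q$. We prove that (\ref{cons}) holds at every uniformly continuous density if and only if
\begin{equation}\label{LN}
\int_0^1\exp\{c\,(\log\sigma)^2\}\,Q(d\sigma)<\infty\qquad\mbox{for some }c>0 .
\end{equation}
So the log-normal tail is the borderline. Condition (\ref{LN}) is far weaker than the exponential conditions mentioned above, yet it excludes the gamma, half-normal, half-Cauchy and uniform distributions. The sufficiency proof also covers the conjugate base measure used by \citet{EW}, with fixed hyperparameters.

The square in (\ref{LN}) has a simple explanation. Suppose $k$ observations lie close together in an otherwise almost empty region. Giving them a component of their own, with scale about $1/n$, multiplies the likelihood by about $n^{ck}$. Where $f_0$ is small, groups much tighter than $f_0$ warrants occur by chance when $k=o(\log n)$. To resist all such groups, the prior must penalize this scale by a factor $\exp\{-c(\log n)^2\}$.

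Smoothing is again the key to sufficiency, but we let the likelihood do the work. Smoothing a normal mixture amounts to increasing its variances, which the prior does not penalize. So a typical posterior draw cannot be much improved by smoothing, and this forces it to be locally flat.

Section~\ref{sec:ass} gives the assumptions and the properties of a typical posterior draw. Section~\ref{sec:ill} shows how the posterior tracks the data when (\ref{LN}) fails. The main theorem is in Section~\ref{sec:gen}, and Section~\ref{sec:dis} discusses its scope.

\section{Assumptions and Initial Results}\label{sec:ass}

Throughout, $c$ and $K$ are positive constants which do not depend on $n$ and may change from line to line, and $n$ is large. We write $\phi=\phi_1$, $\ell=(\log n)/n$, and $\Pn$ for the empirical measure.

\step{Assumption A:} $H(d\mu,d\sigma)=h_0(\mu)\,d\mu\,Q(d\sigma)$, where $h_0$ is bounded, positive and continuous. For $\sigma$ near zero, $Q(d\sigma)=q(\sigma)\,d\sigma/\sigma$, where $q$ is continuous and nondecreasing, and $q(\sigma)\ge\exp(-\sigma^{-\gamma})$ for some $\gamma>0$.

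\medskip
All the scale distributions named so far satisfy these conditions. For sufficiency we do not need independence, and use the following.

\step{Assumption B:} There are $\sigma_0\in(0,1/e)$, $\gamma>0$ and a continuous nonincreasing $V:(0,\sigma_0]\to[1,\infty)$ with $c(\log\sigma)^2\le V(\sigma)\le K\sigma^{-\gamma}$, such that the following holds. On $\R\times(0,e\sigma_0]$ we have $H(d\mu,d\sigma)=h(\mu,\sigma)\,d\mu\,d\sigma/\sigma$, with $h$ nondecreasing in $\sigma$. For $\sigma\le\sigma_0$ and every bounded set $B$,
\begin{equation}\label{B}
h(\mu,\sigma)\le Ke^{-V(\sigma)}h(\mu,\sigma_0)\quad(\mu\in\R),\qquad h(\mu,\sigma)\ge e^{-K_BV(\sigma)}\quad(\mu\in B).
\end{equation}

Under Assumption A we have $q(\sigma)\le Q([\sigma,e\sigma])$ for small $\sigma$. Hence (\ref{LN}) is equivalent to
\begin{equation}\label{LN2}
\liminf_{\sigma\to0}\ \frac{-\log q(\sigma)}{(\log\sigma)^2}>0,
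\end{equation}
and it implies Assumption B with $V=-\log q$. The conjugate normal--inverse gamma base measure has
$$h(\mu,\sigma)\propto\sigma^{-2a_0-1}\exp\big[-\{b_0+(\mu-m_0)^2/(2v_0)\}/\sigma^2\big],$$
and satisfies Assumption B with $V(\sigma)=b_0/(2\sigma^2)$.

We work with the unnormalized form of (\ref{model}). An \emph{atom} is a triple $a=(w,\mu,\sigma)$ with $w>0$, identified with the function $a(x)=w\phi_\sigma(x-\mu)$. For a countable set $\Gamma$ of atoms put
$$\lambda=\sum_{a\in\Gamma}a,\qquad|\Gamma|=\sum_{a\in\Gamma}w,\qquad p_a=a/\lambda,\qquad z_a(x)=(x-\mu)/\sigma .$$
We write $\Gamma+a$ and $\Gamma-a$ for the addition and the removal of an atom, and set
$$\mathcal L(\Gamma)=\sum_{i=1}^n\log\lambda(X_i)-n|\Gamma|,\qquad G(a\mid\Gamma)=\mathcal L(\Gamma+a)-\mathcal L(\Gamma).$$
Let $\nu(da)=\alpha w^{-1}dw\,H(d\mu,d\sigma)$, and let $\bQ$ be the law of the Poisson process with intensity $e^{-nw}\nu(da)$. For a sample $x=(x_1,\ldots,x_m)$ with finite marginal likelihood, let $\bP^x$ be the probability measure proportional to $\prod_i\lambda(x_i)\,d\bQ$. For $x=(X_1,\ldots,X_n)$ we write $\bP$, with expectation $\bE$. The next lemma is standard; see \citet{Lo} and \citet{James}.

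\begin{lemma}\label{lem:post}
(1) Under $\bP^x$, the density $\lambda/|\Gamma|$ has the posterior distribution of $f$ given $x$, and $|\Gamma|$ is gamma with shape $m+\alpha$ and rate $n$.

\noindent(2) Under $\bP^x$, $\Gamma$ is the union of a draw from $\bQ$ and an independent set of \emph{occupied} atoms, one for each block of a random partition of $\{1,\ldots,m\}$. Given the partition, the atom of block $S$ has a gamma weight with shape $|S|$ and rate $n$, and its $(\mu,\sigma)$ has law proportional to $\prod_{i\in S}\phi_\sigma(x_i-\mu)\,H(d\mu,d\sigma)$.

\noindent(3) For measurable $F\ge0$,
\begin{equation}\label{mecke}
\bE\sum_{a\in\Gamma}F(a,\Gamma-a)=\bE\int F(a,\Gamma)\,e^{G(a\mid\Gamma)}\,\nu(da).
\end{equation}
The same holds for ordered pairs of distinct atoms, with $e^{\mathcal L(\Gamma+a+a')-\mathcal L(\Gamma)}\nu(da)\nu(da')$ on the right.
\end{lemma}

\begin{proof}
Under $\bQ$, $\sum w\,\delta_{(\mu,\sigma)}$ is a gamma process. Its normalization is $\mathrm{DP}(\alpha H)$ and is independent of $|\Gamma|$, which gives (1). For (2), expand $\prod_i\lambda(x_i)$ according to which observations share an atom, and apply the multivariate Mecke formula \citep[Theorem 4.4]{LP}. The same formula gives (3).
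\end{proof}

\begin{lemma}\label{lem:gauss}
(1) If $0<\eta\le1$, $e^\eta\sigma\le\sigma'\le e^{3\eta}\sigma$ and $|\mu-\mu'|\le\eta\sigma'$, then $\phi_\sigma(x-\mu)\le e^{4\eta}\phi_{\sigma'}(x-\mu')$ for all $x$.

\noindent(2) If $g$ is a sum of atoms with scales at least $s$, then $\|g\|_\infty\,g(x)\ge g(y)^2e^{-(x-y)^2/s^2}$ for all $x,y$.
\end{lemma}

\begin{proof}
In (1), the ratio of the two densities has maximum $(\sigma'/\sigma)\exp[(\mu-\mu')^2/\{2(\sigma'^2-\sigma^2)\}]\le e^{4\eta}$. For (2), use $a(x)a(2y-x)=a(y)^2e^{-(x-y)^2/\sigma^2}$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:data}
Fix $c>0$. There is a $K$ such that almost surely, for all large $n$ and all intervals $J$,
\begin{equation}\label{data}
|\Pn(J)-P_0(J)|\le K\big\{\sqrt{\ell P_0(J)}+\ell\big\},\qquad\mbox{and}\qquad \Pn(J)\le KP_0(J)\ \mbox{ if }\ \Pn(J)\ge c\ell .
\end{equation}
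\end{lemma}

\begin{proof}
By the probability integral transform, take $P_0$ uniform on $[0,1]$. Approximate $J$ from inside and outside by intervals with endpoints in $n^{-1}\mathbb Z$. The first bound follows from Bernstein's inequality. If the second fails, then for some $k\ge c\log n$ a grid interval of length at most $2k/(Kn)$ holds at least $k$ points. For a given interval and $k$, this has probability at most $(2e/K)^k\le n^{-6}$ when $K$ is large. Apply a union bound and the Borel--Cantelli lemma.
\end{proof}

In particular, if $f_0$ is continuous, $x_n\to x_0$, $s_n\to0$ and $s_n/\ell\to\infty$, then (\ref{data}) gives
\begin{equation}\label{equi}
s_n^{-1}\,\Pn(x_n+s_n\,dy)\to f_0(x_0)\,dy\quad\mbox{vaguely.}
\end{equation}

For the rest of this section Assumption B is in force. Let $b=\min\{1/8,1/(2\gamma+2)\}$, and let $\sigma_n$ solve $n\sigma_n=V(\sigma_n)$. The bounds on $V$ give
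\begin{equation}\label{sn}
c\,\ell\log n\le\sigma_n\le Kn^{-2b}.
\end{equation}

\begin{definition}
An atom is \emph{broad} if $\sigma>\sigma_0$. It is \emph{active} if $\sigma\le\sigma_0$ and $w>\ell\log n$, or if $\sigma\le n^{-b}$ and $w\ge n^{-3}$. All other atoms are \emph{idle}. A \emph{cell} of level $s\in\{2^{-j}\sigma_0:j\ge0\}$ is a set $\{\mu\in J,\ s/2<\sigma\le s\}$, where $J$ is an interval of length $s$.
\end{definition}

A typical posterior draw cannot be much improved by rescaling, deleting, adding or merging atoms. Such moves are familiar from mixture samplers \citep{RG}. The resulting inequalities are approximate versions of the first order conditions for maximum likelihood in mixtures \citep{Lindsay}.

\begin{proposition}\label{prop:reg}
Under Assumption B, the following hold with $\bP$-probability tending to one, uniformly in the data.
\begin{enumerate}
\item[(R1)] $\big||\Gamma|-1\big|\le n^{-1/4}$. The atoms with $w<n^{-3}$ have $\sum w/\sigma\le n^{-2}$. The sum of the idle atoms is everywhere at most $n^{-1/4}$.
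\item[(R2)] Every active atom has $w\ge c\ell$ and $\Pn p_a\ge c\ell$, and
$$|\Pn p_a-w|\le K\sqrt{w\ell},\qquad\Pn(p_az_a^2)\le w+K\sqrt{w\ell}.$$
\item[(R3)] Every active atom has $G(a\mid\Gamma-a)\ge V(\sigma)/2-2\log n$.
\item[(R4)] For each bounded set $B$, $G(a\mid\Gamma)\le K_B\,n\sigma_n$ whenever $1/n\le w\le1$, $\mu\in B$ and $\sigma_n\le\sigma\le\sigma_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The claim on $|\Gamma|$ follows from Lemma~\ref{lem:post}(1). By Lemma~\ref{lem:post}(2), with probability at least $1-1/n$ no occupied atom has $w<n^{-3}$. Over the other atoms with $w<n^{-3}$, the mean of $\sum w/\sigma$ is at most $\alpha n^{-3}\int\sigma^{-1}dH\le Kn^{-3}$. This gives the second claim of (R1). Lemma~\ref{lem:post} also gives
\begin{equation}\label{count}
\bE\int_{w\ge n^{-4}}e^{G(a\mid\Gamma)}\,\nu(da)=\bE\,\#\{a\in\Gamma:w\ge n^{-4}\}\le n+K\log n\le2n .
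\end{equation}
Below, $\sum'$ is the sum over atoms of $\Gamma$ with $n^{-3}\le w\le2$ and $\sigma\le\sigma_0$. By concavity of the logarithm, replacing $a\in\Gamma$ by $a'=(w',\mu',\sigma')$ changes $\mathcal L$ by
\begin{equation}\label{jensen}
G(a'\mid\Gamma-a)-G(a\mid\Gamma-a)\ge n\,\Pn\{p_a\log(a'/a)\}-n(w'-w).
\end{equation}

\step{Rescaling.} Fix $u\ge-1$ and $0\le v\le1$, and let $a'=(we^u,\mu,\sigma e^v)$. Since $h$ is nondecreasing in $\sigma$, the image of $\nu$ on $\{\sigma\le\sigma_0\}$ under $a\mapsto a'$ is at most $\nu$. By (\ref{mecke}) and (\ref{count}),
$$\bE\,{\sum}'\exp\{G(a'\mid\Gamma-a)-G(a\mid\Gamma-a)\}\le2n .$$
So, except with probability $2/n$, every atom in the sum satisfies
\begin{equation}\label{uv}
\Pn\big[p_a\{u-v+\tfrac12(1-e^{-2v})z_a^2\}\big]\le w(e^u-1)+2\ell .
\end{equation}
We use this for $(u,v)=(\pm\eta,0)$, $(\eta,\eta)$ and $(j,0)$, where $\eta=2^{-j}$ and $j$ runs over the integers in $[0,\log n]$. Taking $\eta$ of order $\min\{1,\sqrt{\ell/w}\}$ gives the two displayed bounds of (R2), with error $K(\sqrt{w\ell}+\ell)$. This proves (R2) when $w>\ell\log n$.

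Now let $a'=(w,\mu,\sigma')$ with $\sigma'\in[\sigma_0,e\sigma_0]$, so that $a'/a\ge\sigma/(e\sigma_0)\ge\sigma$. Apply (\ref{jensen}) and (\ref{mecke}), and integrate with respect to $d\sigma'/\sigma'$. Since $h(\mu,\sigma)\le Ke^{-V(\sigma)}h(\mu,\sigma')$, we get
$$\bE\,{\sum}'\exp\{V(\sigma)/2-n\,\Pn p_a\log(1/\sigma)\}\le K\int_0^{\sigma_0}e^{-V(\sigma)/2}\frac{d\sigma}{\sigma}\ \bE\int_{w\ge n^{-3}}e^{G(a'\mid\Gamma)}\nu(da')\le Kn .$$
So with probability tending to one every exponent is at most $2\log n$. For $\sigma\le n^{-b}$, the bound $V(\sigma)\ge c(\log\sigma)^2$ then gives $\Pn p_a\ge c\ell$. Using (\ref{uv}) with $v=0$ and a fixed integer $u\ge4/c$ gives $w\ge2e^{-u}\ell$. This completes (R2).

\step{Deleting.} By monotonicity, $\int h(\mu,\sigma_0)\,d\mu\le1$. Hence (\ref{mecke}) and (\ref{B}) give
$$\bE\,{\sum}'\exp\{V(\sigma)/2-G(a\mid\Gamma-a)\}\le K\log n,$$
and (R3) follows from Markov's inequality.

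\step{Adding.} With probability at least $1-2/n$, the integral in (\ref{count}) is at most $n^2$. Given $a$ as in (R4), consider the atoms $a'$ with
$$e^{4/n}\le w'/w\le e^{5/n},\qquad|\mu'-\mu|\le\sigma/n,\qquad e^{1/n}\le\sigma'/\sigma\le e^{2/n}.$$
By Lemma~\ref{lem:gauss}(1) they satisfy $a'\ge a$, so $G(a'\mid\Gamma)\ge G(a\mid\Gamma)-K$. They form a set of $\nu$-measure at least $n^{-5}e^{-K_BV(\sigma)}$. Therefore $G(a\mid\Gamma)\le K_B\{V(\sigma)+\log n\}$, which gives (R4).

\step{Merging.} Let $\eta=(\log n)^{-2}$, and consider the idle atoms with $w\ge n^{-3}$. They have $nw\le1/\eta$ and $\sigma>n^{-b}$. Call a pair $(a,a')$ of them close if $w\le w'$, $|\mu-\mu'|\le\eta\sigma'$ and $|\log(\sigma/\sigma')|\le\eta$. For such a pair, $a''=(e^{4\eta}(w+w'),\mu',e^{2\eta}\sigma')$ satisfies $a''\ge a+a'$ by Lemma~\ref{lem:gauss}(1). Hence $\mathcal L(\Gamma+a+a')\le\mathcal L(\Gamma+a'')+K$. For fixed $a$, the image of $\nu$ under $a'\mapsto a''$ is at most $2\nu$, because $w\le w'$. By (\ref{mecke}) for pairs and (\ref{count}), the expected number of close pairs is at most $Kn\log n$.

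So with probability tending to one there are at most $n(\log n)^2$ close pairs. A cell splits into $K\eta^{-2}$ pieces, in each of which any two of these atoms are close in one order or the other. Each piece then holds at most $K\sqrt n\log n$ of them, and their total weight in the cell is at most $Kn^{-1/2}(\log n)^7$. Summing over cells and over levels $s>n^{-b}$, their contribution to $\lambda$ is at most $Kn^{b-1/2}(\log n)^7$. This completes (R1).
\end{proof}

\section{Illustration}\label{sec:ill}

We first show what goes wrong when (\ref{LN}) fails, as it does for a gamma or half-Cauchy scale.

\begin{proposition}\label{prop:bad}
Suppose Assumption A holds and (\ref{LN}) fails. Then there are a continuous density $f_0$ supported in $[0,3]$ and integers $n_j\to\infty$ such that, for every $A<\infty$,
$$\Pi_{n_j}\big(\|f\|_\infty\le A\big)\to0\quad\mbox{in $P_0^\infty$-probability.}$$
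\end{proposition}

\begin{proof}
\textbf{Step 1: The true density.} Fix $\sigma_0<1/e$ so small that the conditions on $q$ hold, and $V=-\log q\ge1$, on $(0,\sigma_0]$. Since (\ref{LN2}) fails, there is a sequence $t\to0$ along which $\kappa:=1+2V(t)/\log(1/t)=o(\log(1/t))$. Let $s$ minimize $V(\sigma)+\kappa\log\sigma$ over $[t,\sigma_0]$. Comparison with $\sigma=t$ gives $s\le\sqrt t$, so $\kappa=o(\log(1/s))$. By minimality and monotonicity,
\begin{equation}\label{qs}
q(\sigma)\le q(s)\max\{1,(\sigma/s)^\kappa\}\quad(\sigma\le\sigma_0),\qquad\mbox{and so}\qquad q(s)\ge cs^\kappa .
\end{equation}
Along this sequence choose integers $k$ and numbers $M\to\infty$ with $k/\kappa\to\infty$ and $k\log M=o(\log(1/s))$. Put $n=\lceil k/(Ms)\rceil$ and $N=\lceil n^{1/200}\rceil$. Then $\log n\sim\log(1/s)$ and $M/2\le k/(ns)\le M$.

We pass to a subsequence, indexed by $j\ge1$, and usually suppress the index. Stage $j$ consists of $N$ equally spaced triangular bumps in the middle third of $I=[2^{-j},2^{1-j}]$. Each has height $1/M$ and mass $k/n$, and hence half-width $kM/n$. Let $f_0$ be the sum of all stages and of one triangular bump on $[2,3]$ which carries the remaining mass. It is continuous because $M\to\infty$. Let $\tilde f$ be $f_0$ with stages $j,j+1,\ldots$ removed. We take the subsequence so sparse that $2^j\le\log n$, the Lipschitz constant of $\tilde f$ is at most $\log n$, and the removed stages have total mass at most $2Nk/n<1$.

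\step{Step 2: A tight group.} For a bump of stage $j$, consider the event that it contains exactly $k$ observations, all within $s/2$ of its center. That central interval has probability $p\ge s/(2M)\ge k/(2M^2n)$. So the event has probability
$$\binom nk p^k(1-k/n)^{n-k}\ge(2eM^2)^{-k}=n^{-o(1)} .$$
For two bumps, the joint probability is at most $(1-k/n)^{-2k}=1+o(1)$ times the product of the two probabilities. By Chebyshev's inequality, the event occurs for some bump with probability tending to one.

Condition on this event for a given bump. Call its observations $Y_1,\ldots,Y_k$, and call the remaining sample $Z$. The points of $Z$ are independent with density $f_*$, which is $f_0$ conditioned to avoid the bump. All are at distance at least $D=n^{-1/160}$ from the $Y_i$. The exceptional event for $Z$ in Step 3 has conditional probability at most $\exp(-n^c)$, so it can be discarded for all $N$ bumps at once.

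\step{Step 3: The posterior given $Z$.} Let $\lambda_{\rm occ}$ be the sum of the occupied atoms under $\bP^Z$. We show that
\begin{equation}\label{occ}
\bP^Z\Big(\max_i\lambda_{\rm occ}(Y_i)>Kn^{-1/80}\Big)\le\exp(-n^c).
\end{equation}

We begin with a prior mass bound. Put $\tau=n^{-1/10}$, and for $y\in\tau^2\mathbb Z\cap[-1,4]$ let
$$E_y=[y,y+\tau^2)\times[\tau,\tau+\tau^2],\qquad \pi_y=\tau^2\{\tilde f(y)+\sqrt\tau\}.$$
Write $P$ as a normalized gamma process of rate one. Consider the event that this process gives each $E_y$ a mass in $[\pi_y,(1+\tau)\pi_y]$, and gives the rest of the space a mass at most $\tau$. These requirements are independent, with probabilities at least $cH(E_y)\tau\pi_y$ and $c\tau^\alpha$. Since $q(\tau)\ge q(s)\ge\exp\{-(\log n)^2\}$, the event has prior probability at least $e^{-\sqrt n}$. On it, the total mass is at most $1+K\sqrt\tau$, and at $x\in[0,3]$ the unnormalized mixture is at least
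$$(1+\tau)^{-1}\sum_y\pi_y\,\phi_\tau(|x-y|+\tau^2)\ge\tilde f(x)+\sqrt\tau-K\tau\log n\ge\tilde f(x)+\sqrt\tau/2 .$$
Hence $f/f_*\ge1-K\sqrt\tau$ off the removed stages, and $f/f_*\ge c\sqrt\tau$ on them. Except with probability $\exp(-c\sqrt n)$, at most $\sqrt n$ points of $Z$ lie in the removed stages. In that case, with $\Pi$ the prior,
$$\int\prod_i\frac{f(Z_i)}{f_*(Z_i)}\,\Pi(df)\ge\exp(-Kn^{19/20}).$$
Now restrict this integral to $\{f:\int_If>n^{-1/40}\}$, and multiply it by the indicator that $I$ holds at most $\sqrt n$ points of $Z$. By Fubini's theorem and the Chernoff bound, the result has mean at most $\exp(-cn^{39/40})$. So, outside an exceptional event for $Z$, Markov's inequality and Lemma~\ref{lem:post}(1) show that $|\Gamma|\le2$ and $\int_I\lambda\le2n^{-1/40}$, except with $\bP^Z$-probability $\exp(-n^c)$.

Put $r=n^{-1/80}$. An atom with $\sigma\ge r$ has $a(y)\le Kr^{-1}\int_{y-r}^{y+r}a$. So these atoms contribute at most $Kn^{-1/80}$ at $Y_i$. Atoms with $\sigma<r$ and $|\mu-Y_i|>D/2$ contribute at most $2\phi_r(D/2)$, which is smaller still.

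Finally, take an occupied atom with a block of size $m$, and condition on the partition and on $\mu$. If $|\mu-Y_i|\le D/2$ for some $i$, all points of the block are at least $D/2$ from $\mu$. For $\sigma<r$, doubling $\sigma$ then multiplies its conditional density with respect to $d\sigma/\sigma$ by at least
$$2^{-m}\exp\{3mD^2/(32r^2)\}\ge\exp(n^{1/100}).$$
So $\sigma<r$ has conditional probability at most $\exp(-n^{1/100})$. A union bound over the blocks proves (\ref{occ}).

\step{Step 4: Adding the tight group.} Fix $A\ge1$. We have
\begin{equation}\label{ratio}
\bP(\|\lambda\|_\infty\le A)=\frac{\bE^Z\big[\prod_i\lambda(Y_i);\ \|\lambda\|_\infty\le A\big]}{\bE^Z\prod_i\lambda(Y_i)} .
\end{equation}
In the denominator, keep only the terms in which one unoccupied atom accounts for all the $Y_i$, with $\sigma\in[s,2s]$ and $\mu$ within $s/2$ of the center of the bump. This gives
\begin{equation}\label{den}
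\bE^Z\prod_i\lambda(Y_i)\ge c\,(k-1)!\,n^{-k}(c/s)^k\,s\,q(s)\ge(cM)^ks\,q(s).
\end{equation}

For the numerator, let $W(y)$ be the sum at $y$ of the unoccupied atoms with $\|a\|_\infty\le A$. Put $m_p=\int_{\|a\|_\infty\le A}a(y)^pe^{-nw}\nu(da)$, so that $m_1\le K/n$. All moments of $W=W(y)$ are finite, and the Mecke formula for $\bQ$ gives $\bE^ZW^k\le2^k(m_1\bE^ZW^{k-1}+m_k)$. As $\bE^ZW^{k-1}\le(\bE^ZW^k)^{1-1/k}$ and $k=o(\log n)$, it follows that
$$\bE^ZW^k\le(2^{k+1}m_1)^k+2^{k+1}m_k\le n^{-k/2}+2^{k+1}m_k .$$
Integrate over $\mu$ and $w$ in $m_k$, use $k/n\le Ms$ and (\ref{qs}), and substitute $\sigma=uMs/A$. Uniformly in $y$,
\begin{align*}
m_k&\le K\int\sigma\min\{A,k/(n\sigma)\}^k\,Q(d\sigma)\\
&\le n^{-k/2}+Ks\,q(s)A^kM^{\kappa+1}\int_0^\infty\min\{1,u^{\kappa-k}\}\,du,
\end{align*}
where the first term accounts for $\sigma>\sigma_0$. By (\ref{occ}) and H\"older's inequality, the numerator of (\ref{ratio}) is at most
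$$A^k\exp(-n^c)+K^kn^{-k/80}+(KA)^kM^{\kappa+1}s\,q(s).$$
By (\ref{qs}), $s\,q(s)\ge n^{-o(k)}$, so the first two terms are negligible compared with (\ref{den}). So is the third, because $\kappa+1\le k/2$ and $M\to\infty$. Thus (\ref{ratio}) tends to zero for every $A$. Since $f=\lambda/|\Gamma|$ and $|\Gamma|\to1$ in probability, the proof is complete.
\end{proof}

\section{General Theory}\label{sec:gen}

We now show that, once (\ref{LN}) rules out the behavior of Section~\ref{sec:ill}, nothing else can go wrong.

\begin{theorem}\label{thm}
(1) Under Assumption B, and in particular for the conjugate normal--inverse gamma base measure, (\ref{cons}) holds at every uniformly continuous density $f_0$ on $\R$.

\noindent(2) Under Assumption A, the following are equivalent.
\begin{enumerate}
\item[(a)] Condition (\ref{LN}) holds.
\item[(b)] (\ref{cons}) holds at every uniformly continuous density.
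\item[(c)] For every continuous, compactly supported density $f_0$ and every $\varepsilon>0$, $\Pi_n(\|f-f_0\|_\infty>\varepsilon)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
In part (2), (a) implies (b) by part (1), (b) clearly implies (c), and (c) implies (a) by Proposition~\ref{prop:bad}. It remains to prove part (1).

By (R2), every active atom has $\Pn p_a\ge\max\{c\ell,w-K\sqrt{w\ell}\}\ge cw$. With Chebyshev's inequality, this gives a constant $K_0\ge1$ such that every active atom satisfies
\begin{equation}\label{anchor}
\Pn\{p_a(1+z_a^2)\}\le Kw,\qquad\Pn\big(p_a1\{|z_a|\le K_0\}\big)\ge cw\ge c_0\ell .
\end{equation}
Fix a data sequence which satisfies (\ref{data}) with $c=c_0$. Take any configurations $\Gamma=\Gamma_n$ satisfying (R1)--(R4), along any subsequence of $n$. By Proposition~\ref{prop:reg}, it suffices to show that $\|\lambda-f_0\|_\infty\to0$. From here on the argument is deterministic.

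The density $f_0$ is bounded and vanishes at infinity. Let $\omega$ be its modulus of continuity, and put $\omega^*(r)=r+\sum_{j\ge0}2^{-j}\omega(2^jr)$, which decreases to zero with $r$.

\step{Step 1: An upper bound up to a constant.} Take a cell of level $s$ over the interval $J$, and let $J^+$ be the $K_0s$-neighborhood of $J$. Sum (\ref{anchor}) over the active atoms of the cell, and use $\sum_ap_a\le1$ and (\ref{data}). This shows that
\begin{equation}\label{cell}
\mbox{the active atoms in the cell have total weight at most }Ks\sup_{J^+}f_0 .
\end{equation}
In particular, $c\ell\le w\le K\sigma$ for every active atom. Let $\sum^{s}$ denote the sum over active atoms of level $s$. Summing (\ref{cell}) over cells gives, for all $x$ and $R\ge0$,
\begin{equation}\label{level}
{\sum}^{s}a(x)1\{|z_a(x)|\ge R\}\le Ke^{-R^2/4}\{f_0(x)+\omega(s)\},\qquad{\sum}^{s}\Big|\frac{da}{dx}(x)\Big|\le\frac Ks\{f_0(x)+\omega(s)\}.
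\end{equation}
The sum of the broad atoms has derivative bounded by $K$. Also, for an active atom and $J=\{|z_a|\le K_0\}$, (\ref{anchor}) gives $cw\le(w/\sigma)\Pn(J)/\min_J\lambda$. Hence, by (\ref{data}),
\begin{equation}\label{touch}
\min_J\lambda\le K\sup_Jf_0 .
\end{equation}

We claim that, for all $x$ and $0<\rho\le1$,
\begin{equation}\label{crude}
\lambda(x)\le K\{f_0(x)+\omega^*(\rho)\}+\|\lambda-f_0\|_1/\rho+n^{-1/4}.
\end{equation}
Let $r$ be the smaller of $\rho$ and the minimum of $\sigma+|\mu-x|$ over active atoms. Active atoms of level $s\le r/2$ have $|z_a(x)|\ge r/(2s)$, so by (\ref{level}) they contribute at most $K\{f_0(x)+\omega(r)\}$ at $x$. Again by (\ref{level}), the sum of the other active atoms and the broad atoms changes by at most $K\{f_0(x)+\omega^*(r)\}$ between $x$ and any $y$ with $|y-x|\le K_0r$. If $r<\rho$, then (\ref{touch}) for the minimizing atom provides such a $y$ with $\lambda(y)\le K\{f_0(x)+\omega(r)\}$. If $r=\rho$, averaging provides one with $\lambda(y)\le f_0(y)+\|\lambda-f_0\|_1/\rho$. This proves (\ref{crude}). Taking $\rho=1$ shows that $\|\lambda\|_\infty\le K$.

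\step{Step 2: No active atom is much narrower than $\sigma_n$ where $f_0>0$.} Let $U$ be a bounded open interval on which $f_0$ is bounded away from zero, and let $D(\mu)$ be the distance from $\mu$ to $U^c$. We show that every active atom with $\mu\in U$ has
\begin{equation}\label{floor}
\sigma\ge c\,\sigma_nD(\mu).
\end{equation}
Let $a$ minimize $\sigma/D(\mu)$ among these finitely many atoms, and write $D=D(\mu)$. We may assume $\sigma<\sigma_nD$. Then $\sigma\le n^{-b}$ and $D/\sigma\ge n^b$, by (\ref{sn}).

Let $g$ be the sum of all atoms other than $a$ with scale at least $\sigma/2$. An atom with smaller scale either has weight below $n^{-3}$, or is active and, by minimality, centered at least $D/2$ from $\mu$. Since $\sigma\ge c\ell$, it follows that
$$0\le\lambda-a-g\le n^{-2}+2\phi_\sigma(D/4)\le2n^{-2}\qquad\mbox{on }\{|x-\mu|\le D/4\}.$$
By (\ref{data}) and $\sigma\ge c\ell$, the interval $\{T\le z_a\le2T\}$ has $\Pn$-mass at least $cT\sigma$ for every large constant $T$. But $\Pn p_a\le Kw\le K\sigma$. So for a suitable constant $T$ this interval contains a point $y$ with $p_a(y)\le1/2$. At that point $g(y)\ge a(y)-2n^{-2}\ge cw/\sigma$. As $\|g\|_\infty\le K$, Lemma~\ref{lem:gauss}(2) gives
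$$a/g\le K(\sigma/w)\,e^{8z_a^2}\qquad\mbox{on }\R .$$
Apply the inequality $\log(1+t)\le2\{t/(1+t)\}(1+\log_+t)$ with $t=a/(\lambda-a)\le a/g$. By (\ref{anchor}),
$$G(a\mid\Gamma-a)\le2n\,\Pn\big[p_a\{1+\log_+(a/g)\}\big]\le Knw\{1+\log_+(\sigma/w)\}\le Kn\sigma .$$
Now (R3) and $n\sigma\ge c\log n$ give $V(\sigma)\le Kn\sigma$. If $\sigma\le\sigma_n$, then $V(\sigma)\ge n\sigma_n$. So in all cases $\sigma\ge c\sigma_n$, which proves (\ref{floor}).

\step{Step 3: Magnifying the mixture.} Let $x_n\to x_0$, where $f_0(x_0)>0$. By (\ref{floor}), the active atoms centered in a fixed neighborhood of $x_0$ have $\sigma\ge c_1\sigma_n$ for some $c_1>0$. Let $g_n$ be the sum of the broad atoms and of all active atoms with $\sigma\ge c_1\sigma_n$. Then $\lambda-g_n\to0$ uniformly on a smaller neighborhood. Put
$$\Lambda_n(y)=g_n(x_n+\sigma_ny),\qquad\Xi_n=\sum(w/\sigma_n)\,\delta_{((\mu-x_n)/\sigma_n,\ \sigma/\sigma_n)},$$
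where the sum is over the active atoms in $g_n$. By (\ref{cell}), for all $t>0$ and intervals $J$ of length $t$,
\begin{equation}\label{cell2}
\Xi_n\big(J\times(t/2,t]\big)\le Kt .
\end{equation}
The functions $\Lambda_n$ and $\Lambda_n'$ are uniformly bounded, by Step 1. Pass to a subsequence along which $\Lambda_n\to\Lambda$ locally uniformly and $\Xi_n\to\Xi$ vaguely on $\R\times[c_1,\infty)$. The limit $\Xi$ also satisfies (\ref{cell2}). By (\ref{cell2}), the scales $t>L$ contribute at most $K/L$ to the derivative, and for $t\le L$ distant centers are uniformly negligible. Hence
\begin{equation}\label{deriv}
\Lambda'(y)=\int\phi_t'(y-m)\,\Xi(dm,dt).
\end{equation}

Apply (R4) to the atom $(\varepsilon M\sigma_n,\ x_n+m\sigma_n,\ M\sigma_n)$, for fixed $m\in\R$, $M\ge1$ and $0<\varepsilon\le1$. By (\ref{sn}), (\ref{equi}) and Fatou's lemma,
\begin{equation}\label{birth}
f_0(x_0)\int\log\Big\{1+\frac{\varepsilon\,\phi((y-m)/M)}{\Lambda(y)}\Big\}\,dy\le\varepsilon M+K,
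\end{equation}
with $K$ free of $m$, $M$ and $\varepsilon$. Taking $\varepsilon=M=1$ shows that every interval of length two contains a point where $\Lambda\ge c$. Lemma~\ref{lem:gauss}(2) passes to the limit, and gives
$$c\le\Lambda\le K\quad\mbox{on }\R .$$
In particular $\lambda(x_n)\to\Lambda(0)>0$. Since $x_n$ and the initial subsequence were arbitrary, $\lambda$ is eventually bounded away from zero on each compact subset of $\{f_0>0\}$.

We deduce that, for any sequence of active atoms with $\mu\to x_0$,
\begin{equation}\label{sharp}
\Pn p_a=\{1+o(1)\}w,\qquad\Pn\{p_a(z_a^2-1)\}\le o(w).
\end{equation}
By (R2) it suffices to show that $w/\ell\to\infty$. Suppose instead that $w\le K\ell$ along a subsequence. Then $\sigma\le n^{-b}$, because the atom is active, and $\|a\|_\infty\le K\ell/\sigma_n\to0$. So $p_a\le1/2$ on a fixed neighborhood of $x_0$. At an observation outside that neighborhood, $z_a^2\ge cn^{2b}$, while $p_az_a^2\le K\log n$ by (\ref{anchor}). Thus $p_a\le1/2$ at all observations, and
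$$G(a\mid\Gamma-a)\le-n\,\Pn\log(1-p_a)\le2n\,\Pn p_a\le K\log n .$$
This contradicts (R3), since $V(\sigma)\ge c(\log n)^2$.

\step{Step 4: The magnified mixture is constant.} Each point $(m,t)$ of the support of $\Xi$ is a limit of rescaled active atoms. Divide the second bound of (\ref{sharp}) by $w$ and use (\ref{equi}). The integrand is nonnegative for $|z_a|\ge1$, so Fatou's lemma applies and gives $\int\phi_t''(y-m)\Lambda(y)^{-1}dy\le0$. After integration by parts,
$$\int\phi_t'(y-m)\,\frac{\Lambda'(y)}{\Lambda(y)^2}\,dy\le0 .$$
For large $L$, integrate this with respect to the finite measure $e^{-|m|/L}1\{t\le L\}\,\Xi(dm,dt)$. We obtain
\begin{equation}\label{SL}
\int S_L\,\frac{\Lambda'}{\Lambda^2}\le0,\qquad S_L(y)=\int_{t\le L}e^{-|m|/L}\phi_t'(y-m)\,\Xi(dm,dt).
\end{equation}
For $t\le L$ and $z=(y-m)/t$,
$$\big|e^{-|m|/L}-e^{-|y|/L}\big|\,|\phi_t'(y-m)|\le e^{-|y|/L}\,\frac{z^2e^{|z|}\phi(z)}{tL}.$$
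By (\ref{cell2}), the $\Xi$-integral of the right side over a dyadic range of $t$ is at most $Ke^{-|y|/L}/L$. There are at most $K\log L$ such ranges in $[c_1,L]$, and the scales $t>L$ contribute at most $K/L$ to (\ref{deriv}). Therefore
$$\big|S_L(y)-e^{-|y|/L}\Lambda'(y)\big|\le Ke^{-|y|/L}\,\frac{\log L}L .$$
Let $E_L=\int e^{-|y|/L}(\Lambda'/\Lambda)^2dy$, which is finite. By (\ref{SL}), the bound $\Lambda\ge c$ and the Cauchy--Schwarz inequality,
$$E_L\le K\,\frac{\log L}L\int e^{-|y|/L}\,\frac{|\Lambda'|}{\Lambda}\,dy\le K\,\frac{\log L}{\sqrt L}\,\sqrt{E_L}.$$
So $E_L\le K(\log L)^2/L\to0$. As $E_L$ is nondecreasing in $L$, $\Lambda$ is constant.

Now divide (\ref{birth}) by $\varepsilon M$, let $M\to\infty$, and then let $\varepsilon\to0$. This gives $\Lambda\ge f_0(x_0)$. Hence $\liminf\lambda(x_n)\ge f_0(x_0)$ whenever $x_n\to x_0$ and $f_0(x_0)>0$. The sets $\{f_0\ge\delta\}$ are compact and $\int\lambda\to1$, so
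\begin{equation}\label{lower}
\sup_x\{f_0(x)-\lambda(x)\}_+\to0,\qquad\|\lambda-f_0\|_1\to0 .
\end{equation}

\step{Step 5: The sharp upper bound.} Again let $x_n\to x_0$ with $f_0(x_0)>0$. Fix $\varepsilon>0$ and $R\ge2$. Let $d$ be the distance from $x_n$ to the closed set $C=\{\lambda\le f_0+\varepsilon\}$. By (\ref{lower}), $d\to0$. We claim that, for large $n$, every active atom with $\sigma\le Rd$ and $|\mu-x_n|\le R^2d$ has the following property:
\begin{equation}\label{dense}
\mbox{$C$ meets every subinterval of $\{|z_a|\le R+1\}$ of length $\sigma/(2R)$.}
\end{equation}
If not, take a sequence of offending atoms and subintervals. They have $\mu\to x_0$ and $\sigma\to0$, and $\sigma/\ell\to\infty$ by (\ref{floor}). Fix $T>R+1$. By (\ref{lower}), $\lambda\ge f_0(x_0)-o(1)$ on $\{|z_a|\le T\}$, while $\lambda\ge f_0(x_0)+\varepsilon-o(1)$ on the offending subinterval. Use (\ref{equi}) on $\{|z_a|\le T\}$ and (\ref{anchor}) outside it. This gives
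$$\Pn p_a\le w\{1-c_2+K/T^2+o(1)\},$$
where $c_2>0$ depends only on $\varepsilon$, $R$ and $f_0(x_0)$. For large $T$ this contradicts (\ref{sharp}), and the claim is proved.

Suppose $d>0$, and take any active atom with $\sigma\le Rd$, so that $\sigma/(2R)\le d/2$. If $|z_a(x_n)|\le R$, apply (\ref{dense}) to an interval with endpoint $x_n$. If $|\mu-x_n|<d/2$, apply it to an interval with endpoint $\mu$. Either case gives a point of $C$ at distance less than $d$ from $x_n$, which is impossible. Hence
$$|z_a(x_n)|\ge\max\{R,\ d/(2\sigma)\}.$$
By (\ref{level}), the active atoms of levels $s\le Rd$ contribute at most $K/R$ to $\lambda(x_n)$. The sum of the remaining active atoms and the broad atoms changes by at most $K/R+Kd$ between $x_n$ and the nearest point of $C$. Therefore
$$\lambda(x_n)\le f_0(x_0)+\varepsilon+K/R+o(1),$$
and this is trivially true when $d=0$. Since $\varepsilon$ and $R$ are arbitrary, $(\lambda-f_0)_+\to0$ uniformly on $\{f_0\ge\delta\}$ for every $\delta>0$.

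On $\{f_0<\delta\}$, use (\ref{crude}) and (\ref{lower}), letting first $n\to\infty$ and then $\rho\to0$. This shows that $\limsup_n\sup_{\{f_0<\delta\}}\lambda\le K\delta$, with $K$ free of $\delta$. Together with (\ref{lower}), this proves that $\|\lambda-f_0\|_\infty\to0$.
\end{proof}

\section{Discussion}\label{sec:dis}

The class of true densities in Theorem~\ref{thm} cannot be enlarged. Under Assumption B, $\sum w/\sigma$ is almost surely finite, so prior and posterior draws are uniformly continuous, and so is any uniform limit of them. Supremum consistency therefore holds exactly at the uniformly continuous densities. The corresponding fact for kernel estimators is due to \citet{Schuster}.

The proof separates two ranges of scale. Where $f_0>0$, components much narrower than $\sigma_n$ are excluded by their prior cost. At the scale $\sigma_n$, a new component costs as much as it can gain, so adding components cannot remove an error of order one. Widening the existing components costs nothing, and for a periodic $\Lambda$ its first order effect on the log-likelihood is proportional to the integral over a period
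$$\int\Lambda''/\Lambda=\int(\Lambda'/\Lambda)^2,$$
which is positive unless $\Lambda$ is flat. Step 4 localizes this identity, in the manner of the blow-up and Caccioppoli arguments of elliptic regularity theory. It takes the place of the prior condition on $\|f-\bar f\|_\infty$ in \citet{HW}.

Several questions remain. Step 4 uses the dimension: in $\R^d$ its bound would become $L^{d-2}(\log L)^2$, and we do not know whether (\ref{LN}) is sufficient when $d\ge2$. The density of Section~\ref{sec:ill} is rough and vanishes between its bumps, so a weaker condition may suffice for smooth or strictly positive densities. We have also not treated hyperpriors on $\alpha$ and $H$, or rates of convergence.

\end{document}
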